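# Dynamic Pricing with Limited Supply beyond Independence and Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with $k$ identical items meets $n$ buyers one at a time, quotes each a price, and sees only whether it is accepted. Babaioff, Dughmi, Kleinberg and Slivkins showed that if the values are independent draws from an unknown regular distribution on $[0,1]$, she can come within $O((k\log n)^{2/3})$ of the optimal offline auction. They asked what is possible when an adversary chooses the values and only their order is random.

We remove both independence and regularity, and improve the bound. For every $A\in[\sqrt k,k^{2/3}]$ we give a pricing strategy with regret
$$O\big(\min\{A+\iota,\ k/\sqrt A\}\big),$$
both for independent values and for adversarial values in random order. Here $\iota$ measures how much revenue ironing can add. It is unknown to the seller and vanishes for regular distributions. The bound has no logarithmic factors, and its constant is absolute. In particular, the optimal regret in random order is $\Theta(k^{2/3})$, and a single strategy has regret $O(\sqrt k)$ on every regular distribution and $O(k^{3/4})$ on every instance.

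We prove that this trade-off is optimal for every $n\ge k$. We also show that the rates $O(\sqrt k+\iota)$ and $O(k^{2/3})$ are each attainable under a fourth-moment condition on the arrivals, which covers 4-wise independent and locally dependent values.

## 1 Introduction

A theatre has $k$ seats to sell to its $n$ subscribers. The subscribers visit the box office one by one, and each buys a seat if the quoted price does not exceed his value. The theatre knows nothing about the values beforehand and wants to maximize its revenue.

Babaioff, Dughmi, Kleinberg and Slivkins [3] model the values as independent samples from an unknown *regular* distribution. Their main theorem gives a posted-price strategy that loses $O((k\log n)^{2/3})$ against the optimal auction for that distribution. The theatre has reason to doubt both assumptions. Its subscribers are a fixed population, so each high-value visitor leaves one fewer to come. And a population with two segments, say students and professionals, is typically irregular. We ask how well the seller can do when the assumptions hold, and how much she can keep when they fail.

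**Our model.** There are $k$ items and $n\ge k$ agents, with values $v_1,\dots,v_n\in[0,1]$ generated before the sale begins. In round $t$ the seller posts a price $p_t$, and agent $t$ buys if $v_t\ge p_t$. The seller observes only this decision. She may skip an agent by posting $\infty$, and must do so after $k$ sales. A pricing strategy may be randomized. It is *detail-free* if it depends only on $k$ and $n$.

Each instance has a *demand distribution* $F$. In the *IID model* the values are independent samples from $F$. In the *random-order model* an adversary chooses $n$ values, they arrive in uniformly random order, and $F$ is their empirical distribution.

Let $g(q)$ be the revenue per agent from selling with probability $q$ at a single price. Let $\bar g$ be its least concave majorant, the *ironed* revenue curve. The *offline benchmark* and the *ironing gap* are
$$\mathrm{OPT}(F)=n\sup_{q\le k/n}\bar g(q),\qquad \iota(F)=n\sup_{q\le k/n}\big(\bar g(q)-g(q)\big).$$
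*Regret* is $\mathrm{OPT}(F)$ minus the expected revenue. In the IID model, $\mathrm{OPT}(F)$ is at least the revenue of the optimal offline auction that knows $F$. In the random-order model, it is at least the revenue of the best fixed price in hindsight. A distribution is *regular* if $g$ is concave, and then $\iota(F)=0$.

**High-level discussion.** Confidence bounds for pricing usually treat each response as a fresh sample from $F$. With dependent values this fails: a price chosen from the history may be correlated with the agents who receive it. We get around this in two ways.

Our first strategy changes its test price only at times fixed in advance. It then suffices that each of a few fixed windows of agents represents $F$ well at all prices simultaneously. The strategy is fast when the ironing gap is small.

Our second strategy assumes nothing about $F$. It runs an adversarial bandit algorithm against a shadow cost for inventory. The shadow cost moves so slowly that it cannot correlate much with fluctuations in demand.

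To combine them, we use a short run of the second strategy to set a revenue target for the first. The length of this run governs a trade-off, which turns out to be unavoidable.

**Contributions.** Our main result is the following.

**Theorem 1.1.** *For every $A\in[\sqrt k,k^{2/3}]$ there is a detail-free pricing strategy whose regret, on every instance of the IID model and of the random-order model, is*
$$O\big(\min\{A+\iota(F),\ k/\sqrt A\}\big).$$
*The implied constant is absolute.*

Every choice of $A$ improves the main theorem of [3] and answers the question about random order posed there. The table compares the two extreme choices with earlier work. Each row describes one strategy. In random order, read "regular" as $\iota(F)=O(\sqrt k)$.

| Strategy | Arrivals | Regular $F$ | Arbitrary $F$ |
|---|---|---|---|
| Babaioff et al. [3] | IID | $O((k\log n)^{2/3})$ | the same, against fixed prices only |
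| Badanidiyuru et al. [4] | IID | $\tilde O(k^{2/3})$ | $\tilde O(k^{2/3})$ |
| Singla and Wang [22] | IID, $k=n$ | $O(\sqrt k\log k)$ | no guarantee |
| Theorem 1.1, $A=k^{2/3}$ | IID or random order | $O(k^{2/3})$ | $O(k^{2/3})$ |
| Theorem 1.1, $A=\sqrt k$ | IID or random order | $O(\sqrt k)$ | $O(k^{3/4})$ |

The two component strategies need much less than random order. A *window* is a set of consecutive agents. Call the values *$\sigma$-steady for $F$* if, for every window $W$ and every measurable $\phi:[0,1]\to[0,1]$,
$$\Big\|\sum_{t\in W}\phi(v_t)-\mu\Big\|_4\le\sigma\sqrt{1+\mu},\qquad\text{where }\mu=|W|\,\mathbb E_F[\phi]. \tag{1}$$
Here $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. Regret is still measured against $\mathrm{OPT}(F)$.

**Theorem 1.2.** *There are two detail-free pricing strategies with the following guarantees whenever the values are $\sigma$-steady for $F$. The implied constants depend only on $\sigma$.*

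*(a) The first is deterministic and has regret $O(\sqrt k+\iota(F))$.*

*(b) The second has regret $O(k^{2/3})$.*

The rate $\sqrt k$ for regular distributions cannot be improved, already when $n=k$ [21, 22]. Our last result shows that the rest of the bound in Theorem 1.1 is also forced. It holds even against the weaker *fixed-price benchmark*, the largest expected revenue of a single price.

**Theorem 1.3.** *There is an absolute constant $c>0$ with the following property. Let $k\le n$ and $1\le A\le ck$. Suppose that, in the IID model, a strategy comes within $A$ of the fixed-price benchmark for every regular distribution. Then for every $0<Z\le k/\sqrt A$ there is a distribution $F$ with $\iota(F)\le Z$ on which it falls short of the fixed-price benchmark by at least $cZ-1$.*

Thus regret $O(\sqrt k)$ on regular distributions forces regret $\Omega(k^{3/4})$ on some other distribution.

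## 2 Related Work

**Dynamic pricing.** Kleinberg and Leighton [16] study unlimited supply, where the worst-case exponent is $2/3$. Our lower bound uses their idea of hiding an atom in a nearly flat revenue curve. For regular distributions and unlimited supply, Paes Leme et al. [21] determine the query complexity up to logarithms, and Singla and Wang [22] obtain regret $O(\sqrt n\log n)$. Our first strategy follows the outline of [22]: find a good price, then bisect for the two ends of a near-optimal interval.

With inventory proportional to the market size, Besbes and Zeevi [7] gave nonparametric regret bounds. Wang, Deng and Ye [23] and Lei, Jasin and Sinha [18] reached the square-root rate under smoothness and curvature assumptions. For general $k$, Badanidiyuru, Kleinberg and Slivkins [4] compete with mixtures of prices and obtain $\tilde O(k^{2/3})$. All these limited-supply results assume independent demand.

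Babaioff et al. [3] also give a trade-off. It has regret $\tilde O(c_FA)$ for regular $F$ and small enough $k/n$, with a distribution-dependent constant $c_F$, and $\tilde O(k^2/A^2)$ against fixed prices in general. At $A=\sqrt k$ the second bound is trivial.

**Online mechanisms.** Random order is standard in online auctions and secretary problems [11, 15], where agents reveal their values. In that model our benchmark is the envy-free optimal revenue of Hartline and Yan [12]. Balseiro, Lu and Mirrokni [5] analyze dual descent for ergodic and periodic requests, each of which is revealed before the decision. Bernasconi et al. [6] adapt stochastic online learning algorithms to random order.

**Other work.** Our second strategy uses the primal–dual design of Immorlica et al. [14], the regularizer of Audibert and Bubeck [1], and a multiplicative guarantee in the style of Auer et al. [2]. Carpentier et al. [10] remove the logarithms from the simple regret of one-dimensional convex optimization. Like them, we tie the number of tests in a phase to its distance from the last phase. Costs of adaptation are known for other bandit problems [17, 19] and for pricing with unknown smoothness [25].

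## 3 Preliminaries

In the upper bounds we assume $k\ge8$, since regret never exceeds $k$. For $p,q\in[0,1]$ let
$$S(p)=\Pr_{v\sim F}[v\ge p],\qquad P(q)=\max\{p\in[0,1]:S(p)\ge q\},\qquad g(q)=qP(q).$$
We write
$$\rho=k/n,\qquad \omega=\mathrm{OPT}(F)/k\in[0,1],\qquad \zeta=\iota(F)/k.$$
The *shortfall* of a strategy on a window $W$ is $\rho|W|\omega$ minus its revenue from $W$. Regret is the expected shortfall on all $n$ agents.

Concavity of $g$ is Myerson's regularity. The preliminaries of [3] instead word regularity as concavity of $pS(p)$ in the price. Appendix A shows that our upper bounds also hold for those distributions, with $\iota$ replaced by $0$.

**Comparing benchmarks.** In the IID model, an incentive-compatible, individually rational mechanism that serves an agent with probability $q$ collects at most $\bar g(q)$ from him in expectation [20, 9, 24]. These probabilities sum to at most $k$. By concavity, the optimal auction therefore earns at most $\mathrm{OPT}(F)$.

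In the random-order model, $ng(i/n)=iv_{(i)}$, where $v_{(i)}$ is the $i$-th largest value. Hence $\mathrm{OPT}(F)\ge\max_{i\le k}iv_{(i)}$, which is the revenue of the best fixed price.

**Claim 3.1.** *(a) For every integer $K\ge1$ there are weights $\pi_p\ge0$ on the prices $\{1/K,2/K,\dots,1\}$ such that*
$$\sum_p\pi_p\le1,\qquad \sum_p\pi_pS(p)\le\rho,\qquad \sum_p\pi_p\,pS(p)\ge\rho(\omega-2/K).$$

*(b) There is $\lambda^*\in[0,\omega]$ such that $(p-\lambda^*)S(p)\le\rho(\omega-\lambda^*)$ for all $p\in[0,1]$.*

*Proof.* (a) Choose a finite convex combination with $\sum_i\alpha_iq_i\le\rho$ and $\sum_i\alpha_ig(q_i)\ge\rho(\omega-1/K)$. Round $P(q_i)$ down to a multiple $p_i$ of $1/K$, and drop the terms with $p_iq_i=0$. Give $p_i$ the weight $\alpha_iq_i/S(p_i)\le\alpha_i$. Each remaining term keeps its sales, and the total revenue falls by at most $\rho/K$.

(b) The function $\hat g(q)=\sup_{q'\le q}\bar g(q')$ is concave and non-decreasing, and $\hat g(\rho)=\rho\omega$. Let $\lambda^*\ge0$ be a supergradient at $\rho$. Then $pS(p)\le\hat g(S(p))\le\rho\omega+\lambda^*(S(p)-\rho)$. The supergradient inequality at $q=0$ gives $\lambda^*\le\omega$. ∎

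**Steady values.** If the values are 4-wise independent with law $F$, the fourth moment in (1) is at most $\mu+3\mu^2$. So they are 2-steady.

Random order is also 2-steady. Indeed, a continuous convex function of a sum sampled without replacement has expectation no larger than with replacement [13, Theorem 4].

Finally, an $m$-dependent sequence with marginals $F$ splits into $m+1$ IID subsequences. It is $2(m+1)$-steady by the triangle inequality.

Let $N(W,p)$ be the number of agents in $W$ with value at least $p$. The *discrepancy* of a window $W$ is
$$D(W)=\sup_{W'\subseteq W}\ \sup_{p\in[0,1]}\ \frac{\big|N(W',p)-|W'|S(p)\big|}{\max\{1,S(p)/\rho\}},$$
where $W'$ ranges over windows. We use steadiness only through the next lemma, which is proved in Section 4.3.

**Lemma 3.2.** *For steady values and every fixed window $W$, we have $\|D(W)\|_4=O(\sqrt{1+\rho|W|})$.*

## 4 The main technical result: Theorem 1.2(a)

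The strategy in this section looks for a maximizer of
$$\nu(p)=pf(p),\qquad\text{where } f(p)=\min\{1,S(p)/\rho\}.$$
This is the per-item form of the fixed-price approximation in [3]. The function $\nu$ is upper semicontinuous, so it attains its maximum on closed intervals. It may have jumps and many local maxima.

### 4.1 Our pricing strategy

A *trial* at price $p$ on a window $W$ works as follows. The $i$-th agent of $W$ is offered $p$ if the trial has so far sold fewer than $\lfloor\rho i\rfloor$ items, and is skipped otherwise. The *score* of the trial is its revenue divided by $\rho|W|$. A trial of *size* $s$ uses the next $\lceil s/\rho\rceil$ agents.

For an interval $I=[p_-,p_+]$ with $p_->0$, put $L(I)=\min\{1,\ln(p_+/p_-)\}$.

> **Mechanism 1: Shrink.** Let $J=\lceil\log_2\sqrt k\rceil$, $M=640$, $\Delta_j=2^{-j}$ and $I_0=[1/k,1]$.
>
> In phase $j=0,\dots,J-1$, write $I_j=[p_-,p_+]$, $\ell=J-j$ and $s_j=4^J2^{-5\ell/4}$.
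>
> 1. *Grid.* For $i=0,\dots,M\lceil\ln k\rceil$, run a trial of size $1+s_j/(i+1)^3$ at the price $\max\{p_-,\,p_+e^{-iL(I_j)/M}\}$. If a price repeats, keep only its first score. Let $b$ be the best score kept. In this phase, call a price *good* if its score is at least $b-\Delta_j/4$, and *bad* otherwise.
> 2. *Bisection.* Take the highest good grid price and the bad grid price just above it. Repeat $\ell$ times: run a trial of size $s_j$ at their geometric mean, which then replaces the one with the same label. Do likewise below the lowest good grid price. On a side with no bad neighbor, run the $\ell$ trials at the good price and discard the scores.
> 3. Let $I_{j+1}$ be the interval between the two resulting good prices.
>
> Phase $J$ is one trial on all remaining agents, at the left endpoint of $I_J$. The strategy stops whenever the agents run out.

The intervals are nested, and the windows of all trials are fixed in advance. The first $t$ agents buy at most $\rho t$ items, so the supply is respected.

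### 4.2 Analysis of the pricing strategy

We prove a stronger form of Theorem 1.2(a), which Section 6 will need.

**Lemma 4.1.** *Start Shrink at any fixed agent. Let $\Xi_1\ge0$ be its largest shortfall over all initial segments of its run. For steady values, $\mathbb E\,\Xi_1=O(\sqrt k+\iota(F))$.*

**The shape of $\nu$.** A small ironing gap does not make $\nu$ uniformly close to its ironed counterpart, because ironing can move a jump. We use the following three properties instead.

**Claim 4.2.** *(a) $\omega\le\max_p\nu(p)+\zeta$.*

*(b) If $a\le p\le a'$, then $\nu(p)\ge\min\{\nu(a),\nu(a')\}-\zeta$.*

*(c) Let $z$ maximize $\nu$ on a closed interval $I\subseteq(0,1]$, and suppose $\nu\ge\nu(z)-\Delta$ on $I$. If $a\le z\le a'$ lie in $I$ and $\ln(a'/a)\le\theta L(I)$ with $\theta\ge 0$, then*
$$\max\{\nu(a),\nu(a')\}\ge\nu(z)-20\theta\Delta-2\zeta.$$

*Proof.* For $q\le\rho$ we have $\nu(P(q))\ge g(q)/\rho\ge\bar g(q)/\rho-\zeta$. This gives (a).

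Let $h(x)=\bar g(\rho x)/\rho$, a concave function on $[0,1]$. We claim that
$$\nu(p)\le h(f(p))\ \text{ for all }p,\qquad \nu(p)\ge h(f(p))-\zeta\ \text{ if }f(p)<1. \tag{2}$$
Put $q=\rho f(p)\le S(p)$. Then $P(q)\ge p$, which gives the first inequality. If $f(p)<1$, then $q=S(p)<\rho$. Every $q'\in(q,\rho]$ has $P(q')<p$, so $\bar g(q')-\rho\zeta\le q'p$. Letting $q'\downarrow q$ gives the second inequality.

For (b), if $f(p)=1$ then $\nu(p)=p\ge\nu(a)$. Otherwise apply (2) and the concavity of $h$, noting that $f(p)$ lies between $f(a')$ and $f(a)$.

For (c), write $L=L(I)$. The bound is trivial if $\theta>1/4$. If $L\nu(z)\le10\Delta$, then because $f$ is non-increasing,
$$\nu(a)\ge(a/z)\nu(z)\ge(1-\theta L)\nu(z)\ge\nu(z)-10\theta\Delta.$$
So assume $\theta\le1/4$ and $\Delta<L\nu(z)/10$.

Choose $y\in I$ with $|\ln(y/z)|=L/2$. Let $p=a$ if $y<z$, and $p=a'$ otherwise. Then $p$ lies between $z$ and $y$, with $|\ln(p/z)|\le\theta L$ and $|\ln(y/p)|\ge L/4$. Write $f(p)=(1-w)f(z)+wf(y)$ with $w\in[0,1]$, taking $w=1$ if $f(p)=f(y)$. Multiplying by $p$ gives
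$$\nu(p)=(1-w)\frac pz\,\nu(z)+w\,\frac py\,\nu(y). \tag{3}$$
If $f(p)<1$, then (2) and concavity give
$$\nu(p)\ge(1-w)\nu(z)+w\nu(y)-\zeta\ge\nu(z)-w\Delta-\zeta. \tag{4}$$

*Case $y<z$.* Here $(p/y)\nu(y)\ge(1+L/4)(\nu(z)-\Delta)\ge(1+L/8)\nu(z)$. Since $\nu(p)\le\nu(z)$, equation (3) yields $wL/8\le(1-w)\theta L$. So $w\le8\theta$ and $w<1$. The latter implies $f(p)<f(y)\le1$, and (4) finishes this case.

*Case $y>z$.* If $f(p)=1$, then $\nu(p)=p\ge\nu(z)$. Otherwise, (3) and the first inequality of (4) give
$$w(1-p/y)\,\nu(y)\le(p/z-1)\,\nu(z)+\zeta.$$
We have $1-p/y\ge L/5$, $\nu(y)\ge\nu(z)/2$ and $p/z-1\le2\theta L$. Hence $w\le20\theta+10\zeta/(L\nu(z))$, and so $w\Delta\le20\theta\Delta+\zeta$. Now apply (4). ∎

**A single trial.** The next bound holds for every realization of the values, however the price was chosen.

**Claim 4.3.** *In a trial at price $p$ on $W$, the revenue from the first $i$ agents is within $p(D(W)+1)$ of $\rho i\,\nu(p)$.*

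*Proof.* Number the agents of $W$ from 1, and let $Y_i$ count the sales to the first $i$ of them. Then $Y_i=\min\{Y_{i-1}+\mathbf 1[v_i\ge p],\lfloor\rho i\rfloor\}$. By induction,
$$Y_i=\min_{0\le r\le i}\big(\lfloor\rho r\rfloor+N((r,i],p)\big).$$
Every window $W'\subseteq W$ satisfies
$$N(W',p)\ge \frac{N(W',p)}{\max\{1,S(p)/\rho\}}\ge\rho f(p)|W'|-D(W).$$
Therefore $Y_i\ge\rho f(p)i-D(W)-1$. For the upper bound $Y_i\le\rho f(p)i+D(W)$, take $r=i$ if $S(p)\ge\rho$, and $r=0$ otherwise. ∎

**High-probability events.** Call phase $j<J$ *clean* if every score it keeps is within $\Delta_j/32$ of the value of $\nu$ at that price.

Consider a trial of size $s\ge1$ whose price is at most a fixed number $\bar p$ whenever its score is kept. By Claim 4.3, Lemma 3.2 and Markov's inequality, it spoils the phase with probability $O(\bar p^4/(\Delta_j^4s^2))$.

For a bisection trial take $\bar p=1$. For the $i$-th grid trial take $\bar p=e^{1-i/M}$. This is valid when $L(I_j)<1$, because then only scores with $i\le M$ are kept. It is valid when $L(I_j)=1$, because a kept price with $i\ge1$ lies below its predecessor $p_+e^{-(i-1)/M}$.

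Now $\sum_ie^{-4i/M}(i+1)^6=O(1)$ and $\Delta_j^2s_j=2^{3\ell/4}$. A union bound gives
$$\Pr[\text{phase }j\text{ is not clean}]=O(\ell\,2^{-3\ell/2}),\qquad \ell=J-j.$$
Let $j^*$ be the first $j$ such that $j=J$, or $\Delta_j<64\zeta$, or phase $j$ is not clean. Then
$$\mathbb E\,\Delta_{j^*}\le2^{-J}+64\zeta+\sum_{\ell\ge1}2^{\ell-J}\,O(\ell\,2^{-3\ell/2})=O(k^{-1/2}+\zeta). \tag{5}$$

**A single phase.** Let $p^*$ maximize $\nu$ on $I_0$.

**Claim 4.4.** *Every interval $I_j$ with $j\le j^*$ that the strategy reaches satisfies*

*(i) $\nu\ge\max_{I_j}\nu-\Delta_j$ on $I_j$;*

*(ii) $\max_{I_j}\nu\ge\nu(p^*)-20\cdot2^{-J}-2\zeta$.*

*Proof.* Both statements hold for $j=0$. Consider a completed phase $j<j^*$. Write $\Delta=\Delta_j$, so that $\zeta\le\Delta/64$. Let $p_0\in I_{j+1}$ be the grid price with score $b$.

The grid contains both ends of $I_j$. By Claim 4.2(c) with $\theta=1/M$, some grid price has $\nu\ge\max_{I_j}\nu-\Delta/16$. Hence every good price has
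$$\nu\ge\max_{I_j}\nu-\frac\Delta{16}-\frac{2\Delta}{32}-\frac\Delta4=\max_{I_j}\nu-\frac{3\Delta}8.$$
Both ends of $I_{j+1}$ are good, so Claim 4.2(b) gives (i) for $j+1$.

Statement (ii) is immediate as long as the interval contains $p^*$. Suppose that $p^*\in I_j\setminus I_{j+1}$. The bisection on the side of $p^*$ ended with a good price $a$, which is an endpoint of $I_{j+1}$, and a bad price $a'$. Since the phase is clean,
$$\nu(a')<\nu(p_0)-\Delta/4+\Delta/16<\nu(p_0)-\zeta.$$
By Claim 4.2(b), $a'$ cannot lie between $p_0$ and $p^*$. So $p^*$ lies between $a$ and $a'$. The same claim gives $\nu(a)\ge\nu(p_0)-\zeta>\nu(a')$. Claim 4.2(c) with $\theta=2^{-\ell}$ now yields
$$\nu(a)\ge\nu(p^*)-20\cdot2^{-J}-2\zeta.$$

This loss occurs only once. In each later phase before $j^*$, the price $a$ lies between $p^*$ and every price of the current interval. So $\nu(a)$ is within $\zeta$ of the maximum on that interval. Thus $a$ is a good grid price and remains an endpoint. ∎

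**The total revenue.** Prices below $1/k$ have $\nu\le1/k$. So Claim 4.2(a), Claim 4.4 and the nesting of the intervals show that every trial price $p$ in phase $j\le J$ satisfies
$$\omega-\nu(p)\le\Delta_j+\Delta_{j^*}+O(k^{-1/2}+\zeta).$$
Phase $j<J$ uses $O(\ell s_j+\log k)/\rho$ agents. By Claim 4.3,
$$\Xi_1\le O(\sqrt k+\iota)+k\Delta_{j^*}+\sum_{j<J}\Delta_j\,O(\ell s_j+\log k)+\sum_{\text{trials }W}(D(W)+1).$$

The second term is handled by (5). The third is $O(\sqrt k)$, because $\Delta_js_j=2^J2^{-\ell/4}$. By Lemma 3.2, the last term has expectation
$$O\Big(\sqrt k+\sum_{j<J}\big(\ell\sqrt{s_j}+\log k\big)\Big)=O(\sqrt k).$$
This proves Lemma 4.1 and Theorem 1.2(a). ∎

### 4.3 Concentration: the proof of Lemma 3.2

We use two-parameter chaining, in the spirit of Bickel and Wichura [8].

For $x\in(0,1)$, let $\phi_x(v)$ be $1$ for $v>P(x)$ and $0$ for $v<P(x)$. Choose its value at $P(x)$ in $[0,1]$ so that $\mathbb E_F[\phi_x]=x$. Put $\phi_0=0$ and $\phi_1=1$. These functions are non-decreasing in $x$. Moreover,
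$$\phi_x(v)\le\mathbf 1[v\ge p]\le\phi_{x'}(v)\quad\text{if }x\le S(p)\text{, and }x'>S(p)\text{ or }x'=1. \tag{6}$$

Fix $y\in(0,1]$. Let $m=y|W|$, and let $d$ be the integer with $4^d\le1+m<4^{d+1}$. For $0\le\alpha,\beta\le d$, cut $W$ at the positions $\lfloor i|W|2^{-\alpha}\rfloor$, and cut $[0,y]$ into $2^\beta$ equal pieces. A *cell* of type $(\alpha,\beta)$ is a pair of such pieces, $W'$ and $[x,x']$. Its *error* is
$$\sum_{t\in W'}(\phi_{x'}-\phi_x)(v_t)-|W'|(x'-x).$$

Since $2^{\alpha+\beta}\le1+m$, condition (1) bounds the 4-norm of this error by $O(2^{-(\alpha+\beta)/2}\sqrt{1+m})$. There are $2^{\alpha+\beta}$ cells of each type. So the largest absolute error among them has 4-norm $O(2^{-(\alpha+\beta)/4}\sqrt{1+m})$.

Consider a prefix of $W$ and an interval $[0,x]$, both ending at cut points of level $d$. Their product decomposes into at most one cell of each type. Summing over types, the largest absolute error of such a product has 4-norm $O(\sqrt{1+m})$.

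Now take any prefix $W'$ and any price with $S(p)<y$, or any price at all if $y=1$. By (6), $N(W',p)$ lies between the sums for two such products. Their centering terms differ from $|W'|S(p)$ by $O(m2^{-d}+1)=O(\sqrt{1+m})$. Every window in $W$ is a difference of two prefixes. Hence the supremum of $|N(W',p)-|W'|S(p)|$, over all these prices and all windows $W'\subseteq W$, has 4-norm $O(\sqrt{1+y|W|})$.

Apply this with $y=\min\{1,2^{j+1}\rho\}$ to the prices with $2^j\le\max\{1,S(p)/\rho\}<2^{j+1}$. We get
$$\|D(W)\|_4\le\sum_{j\ge0}2^{-j}\,O\Big(\sqrt{1+2^{j+1}\rho|W|}\Big)=O\big(\sqrt{1+\rho|W|}\big).\qquad∎$$

## 5 The $O(k^{2/3})$ regret bound (Theorem 1.2(b))

We need a bandit guarantee with no logarithm and no dependence on the number of rounds. The following is a variant of results in [1, 2], and we include its proof.

**Lemma 5.1.** *Consider a bandit problem with $K\ge5$ arms. The gains $u_t(i)\in[0,1]$ may depend on the arms played before round $t$. Let $U=\max_i\mathbb E\sum_tu_t(i)$. There is an algorithm whose expected total gain is at least $(1-5/K)U-2K^2$.*

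*Proof.* Let $\beta=K^{-3/2}$ and
$$\Phi(G)=\max_w\Big(\langle w,G\rangle+\frac2\beta\sum_i\sqrt{w_i}\Big),$$
where $w$ ranges over probability vectors. Start with $G=0$. In each round, take the maximizer $w$ and play arm $i$ with probability $\tilde w_i=(1-1/K)w_i+1/K^2$. Then add $\hat u=u_t(i)/\tilde w_i$ to $G_i$.

The maximizer has positive coordinates. So the objective at any other probability vector $w'$ equals
$$\Phi(G)-\sum_r\frac{(\sqrt{w'_r}-\sqrt{w_r})^2}{\beta\sqrt{w_r}}.$$
By the AM–GM inequality, $\tilde w_i\ge\sqrt{w_i}/K$, and hence $\beta\sqrt{w_i}\,\hat u\le K^{-1/2}\le1/2$. Writing $d=\sqrt{w_i'}-\sqrt{w_i}$, we see that the update raises $\Phi$ by at most
$$w_i\hat u+\sup_d\Big((2\sqrt{w_i}\,d+d^2)\hat u-\frac{d^2}{\beta\sqrt{w_i}}\Big)\le w_i\hat u+2\beta w_i^{3/2}\hat u^2.$$

Next use $\tilde w_i\ge w_i/2$ and $2\sqrt{w_i}\le\sqrt K(w_i+1/K)$. The conditional expectation of the increase is at most
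$$\langle w,u_t\rangle+4\beta\sum_i\sqrt{w_i}\,u_t(i)\le\Big(1+\frac2K\Big)\langle w,u_t\rangle+\frac2{K^2}\sum_iu_t(i).$$

Let $H$ be the expected sum of $\langle w,u_t\rangle$ over all rounds. We have $\Phi(0)=2K^2$ and $\Phi(G)\ge G_i$, and the estimates are unbiased. Therefore $U\le2K^2+(1+2/K)H+2U/K$. The expected gain is at least $(1-1/K)H\ge(1-5/K)U-2K^2$. ∎

> **Mechanism 2: Pace$(K)$ on a window $W$.** Start with shadow cost $\lambda=0$. In each round $t\in W$:
>
> 1. The algorithm of Lemma 5.1 picks $p_t\in\{1/K,\dots,1\}$. Offer $p_t$ if $p_t>\lambda_t$, and skip the agent otherwise. Let $X_t$ indicate a sale.
> 2. Report the gain $(p_t-\lambda_t)X_t$, and set $\lambda_{t+1}=\big(\lambda_t+(X_t-\rho)/K^2\big)^+$.
>
> Stop selling once $\lfloor\rho|W|\rfloor$ items are sold.

Theorem 1.2(b) is the case $W=W_0=\{1,\dots,n\}$ of the next lemma.

**Lemma 5.2.** *Let the values be steady. Fix a window $W_0$ with $s=\rho|W_0|\ge1$, and let $K=5\lceil s^{1/3}\rceil$. There is a function $\Xi_2\ge0$ of the values, with $\|\Xi_2\|_4=O(s^{2/3})$, that has the following property. For every realization of the values and every window $W\subseteq W_0$, the shortfall of Pace$(K)$ on $W$, averaged over its own coins, is at most $\Xi_2$.*

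*Proof.* Cut $W_0$ into blocks of $\lceil K^2/\rho\rceil$ agents, the last possibly shorter. Let $\Sigma$ be the sum of their discrepancies. There are at most $s/K^2+1$ blocks, so Lemma 3.2 gives $\|\Sigma\|_4=O(s/K+K)$. From now on the values are fixed, and sums over $t$ range over $W$.

*Inventory.* We analyze the run without the stopping rule. A sale requires $\lambda_t<1$, so $\lambda_t\le2$ throughout. By the update rule, every window $W'\subseteq W$ then contains at most $\rho|W'|+2K^2$ sales. This has two consequences. The stopping rule costs at most $2K^2+1$ in revenue. And the total variation of $\lambda_t$ within a block is at most $6$.

*Shadow payments.* The update also gives
$$\lambda_{t+1}^2\le\lambda_t^2+2\lambda_t(X_t-\rho)/K^2+(X_t+\rho)/K^4.$$
Summing over $t$,
$$\sum_t\lambda_tX_t\ge\rho\sum_t\lambda_t-s/K^2-1. \tag{7}$$

*Gains.* The gain of price $p$ in round $t$ is $u_t(p)=(p-\lambda_t)^+\mathbf 1[v_t\ge p]$. Take the weights $\pi$ of Claim 3.1(a), and put
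$$x_t=\sum_p\pi_p\mathbf 1[v_t\ge p],\qquad r_t=\sum_p\pi_p\,p\,\mathbf 1[v_t\ge p].$$
Their averages under $F$ satisfy $\bar x\le\rho$ and $\bar r\ge\rho(\omega-2/K)$. Since gains are non-negative and $\sum_p\pi_p\le1$, we have $U\ge\mathbb E\sum_t(r_t-\lambda_tx_t)$.

Note that $\sum_p\pi_p\max\{1,S(p)/\rho\}\le2$. So over any window inside a block, the sums of $x_t-\bar x$ and of $r_t-\bar r$ are at most twice the block's discrepancy in absolute value. Hence $\sum_tr_t\ge|W|\bar r-2\Sigma$. Summation by parts in each block gives
$$\sum_t\lambda_t(x_t-\bar x)\le(2+6)\cdot2\Sigma.$$
Therefore
$$U\ge\rho|W|\omega-\rho\,\mathbb E\sum_t\lambda_t-2s/K-18\Sigma.$$

The right side is at most $s$. By Lemma 5.1, the expected gain is thus at least this right side minus $5s/K+2K^2$. Revenue equals gain plus $\sum_t\lambda_tX_t$. Adding (7) cancels the terms in $\lambda_t$, so we may take $\Xi_2=O(s/K+K^2)+18\Sigma$. ∎

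## 6 Combining the strategies: proof of Theorem 1.1

Let $B=k/\sqrt A$, so that $A\le k^{2/3}\le B$. Let $n_1=\lceil A^{3/2}/(4\rho)\rceil$ and $s=\rho n_1$. Then $n_1\le n/2$, $s\ge1$ and $s=\Theta(A^{3/2})$.

> **Mechanism 3.**
>
> 1. Run Pace$(5\lceil s^{1/3}\rceil)$ on the first $n_1$ agents. Let $V\in[0,1]$ be its revenue divided by $s$.
> 2. Run Shrink on the following agents. Raise an *alarm* as soon as its revenue from its first $t$ agents is below $\rho tV-B$.
> 3. After an alarm, run Pace$(5\lceil k^{1/3}\rceil)$ with fresh coins on the remaining agents.

Each stage sells at most $\rho$ times its number of agents, so at most $k$ items are sold. We first show that the target $V$ is accurate. This is the only step that uses more than steadiness.

**Claim 6.1.** *In both models, $\|(V-\omega)^+\|_2=O(s^{-1/2})$ and $\mathbb E(\omega-V)^+=O(A^{-1/2})$.*

*Proof.* In both models the order is uniformly random given the multiset of values. Condition on that multiset, on the values before round $t$, and on the seller's coins so far. A price $p$ then sells with probability $S_t(p)=N([t,n],p)/(n-t+1)$.

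Let $D=D(\{1,\dots,n\})$, and take $\lambda^*$ from Claim 3.1(b). That claim implies $(p-\lambda^*)^+\max\{1,S(p)/\rho\}\le1$. So for $t\le n_1$ and $p\in[0,1]$,
$$(p-\lambda^*)S_t(p)\le\rho(\omega-\lambda^*)+2D/n.$$
The right side is non-negative, so it also covers skipped agents, who contribute zero.

Stage 1 sells at most $s$ items. Its revenue is therefore at most
$$\lambda^*s+\sum_{t\le n_1}(p_t-\lambda^*)X_t\le s\omega+2Dn_1/n+Y,$$
where $Y$ is a sum of martingale differences with $\mathbb EY^2\le\mathbb E\sum_tX_t\le s$. Thus $V-\omega\le2D/k+Y/s$, and Lemma 3.2 gives the first bound.

Lemma 5.2 gives $\mathbb E(\omega-V)\le O(s^{-1/3})$. Adding $\mathbb E(V-\omega)^+$ gives the second bound. ∎

Let $\Xi_1$ be the variable of Lemma 4.1 for an uninterrupted run of Shrink from agent $n_1+1$. Let $\Xi_2$ be the variable of Lemma 5.2 for $W_0=\{1,\dots,n\}$.

Stage 1 has expected shortfall $O(s^{2/3})=O(A)$. Lemma 5.2 holds for every realization and every starting point. So stage 3 has expected shortfall at most $\mathbb E[\Xi_2\mathbf 1_{\rm alarm}]$.

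**The bound $O(k/\sqrt A)$.** By the alarm rule, the shortfall in stage 2 is at most $k(\omega-V)^++B+1$. Its expectation is $O(B)$ by Claim 6.1. Stage 3 contributes at most $\mathbb E\,\Xi_2=O(k^{2/3})$. The total is $O(B)$.

**The bound $O(A+\iota)$.** Stage 2 contributes at most $\mathbb E\,\Xi_1=O(\sqrt k+\iota)$. An alarm implies one of the events
$$E_1=\{\Xi_1>B/2\},\qquad E_2=\{k(V-\omega)>B/2\}.$$

For the first event, split according to whether $\Xi_2\le B$:
$$\mathbb E[\Xi_2\mathbf 1_{E_1}]\le B\Pr[E_1]+\frac{\mathbb E\,\Xi_2^4}{B^3}\le2\,\mathbb E\,\Xi_1+O(k^{-1/3}A^{3/2}).$$
This is $O(A+\iota)$, since $\sqrt k\le A\le k^{2/3}$.

For the second event, Claim 6.1 gives $\Pr[E_2]=O(k^2/(sB^2))=O(A^{-1/2})$. By Hölder's inequality,
$$\mathbb E[\Xi_2\mathbf 1_{E_2}]\le\|\Xi_2\|_4\Pr[E_2]^{3/4}=O(k^{2/3}A^{-3/8}).$$
This is $O(A)$, since $A^{11/8}\ge k^{11/16}\ge k^{2/3}$. Theorem 1.1 follows. ∎

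## 7 Lower Bounds

We construct a regular distribution on which high prices are slightly suboptimal. A strategy with regret $A$ cannot explore them much, so it misses a better price hidden among them.

*Proof of Theorem 1.3.* Let $\gamma=\rho/8$ and $\varepsilon=c_0Z/k\le c_0/\sqrt A$, where $c_0\le1/24$ is a small absolute constant. Write $R(p)=pS(p)$, with $R(\infty)=0$. In the IID model a strategy earns $\mathbb E\sum_tR(p_t)$.

A fixed price with $S(p)\le2\gamma$ earns at least $nR(p)-1$. Indeed, its demand $X$ has mean and variance at most $k/4$. The inequality $(x-a)^+\le x^2/(4a)$ then gives $\mathbb E(X-k)^+\le\operatorname{Var}(X)/(3k)<1$.

*The regular instance.* Define $F_0$ on $[0,1]$ by
$$S_0(p)=\min\Big\{1,\ \frac{\gamma}{p+\varepsilon(2p-1)^+}\Big\}.$$
Its revenue curve is $g_0(q)=\min\{q,\ (\gamma+\varepsilon q)/(1+2\varepsilon),\ \gamma\}$, which is concave. We have $R_0\le\gamma=R_0(1/2)$ and $S_0(1/2)=2\gamma$. Also,
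$$\frac{\gamma}{1+\varepsilon}\le R_0(p)\le\gamma\Big(1-\frac\varepsilon2\Big)\qquad\text{for }p\in[3/4,1].$$

By assumption the strategy earns at least $n\gamma-1-A\ge n\gamma-2A$ on $F_0$. So it makes at most $4A/(\gamma\varepsilon)$ offers in $[3/4,1]$ in expectation. This range contains at least $1/(24\varepsilon)$ disjoint intervals $(a,b]$ of length $3\varepsilon$. For one of them, the number $T$ of offers in it satisfies $\mathbb E_0T\le96A/\gamma$.

*The irregular instance.* Obtain $F_1$ from $F_0$ by moving all the mass in $[a,b)$ to $b$. Each value grows by a factor of at most $1+4\varepsilon$, so $g_0\le g_1\le(1+4\varepsilon)g_0$. The last function is concave. Hence $\iota(F_1)\le4\varepsilon\gamma n\le Z$.

We have $S_1=S_0(a)\le2\gamma$ on $(a,b]$, and $S_1=S_0$ elsewhere. So $b$ maximizes $R_1$, with
$$R_1(b)=\frac baR_0(a)\ge\frac{1+3\varepsilon}{1+\varepsilon}\,\gamma\ge(1+\varepsilon)\gamma,$$
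while $R_1\le\gamma$ outside $(a,b]$. On $F_1$ the strategy therefore falls short of the fixed price $b$ by at least $\gamma\varepsilon\,\mathbb E_1[n-T]-1$.

*The instances are hard to distinguish.* On $(a,b]$ we have $|S_1-S_0|\le12\gamma\varepsilon$ and $\gamma/2\le S_1\le1/4$. Each offer there contributes at most
$$\frac{(S_1-S_0)^2}{S_1(1-S_1)}=O(\gamma\varepsilon^2)$$
to the Kullback–Leibler divergence. Other offers contribute nothing. By the chain rule, the divergence of the transcript under $F_0$ from that under $F_1$ is $O(\gamma\varepsilon^2\,\mathbb E_0T)=O(c_0^2)$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/4$.

By Markov's inequality, $\Pr_0[T>n/2]\le1536A/k\le1/4$ if $c$ is small. Hence $\Pr_1[T\le n/2]\ge1/2$. The loss on $F_1$ is at least $\gamma\varepsilon n/4-1=c_0Z/32-1$. ∎

Taking $A=Z=k^{2/3}$ recovers the $\Omega(k^{2/3})$ bound of [3] for the IID model. An IID sample, conditioned on its multiset, is a random-order instance whose benchmark is at least the revenue of any fixed price. So the same lower bound holds in random order. Together with Theorem 1.1, this shows that the optimal regret in random order is $\Theta(k^{2/3})$, uniformly over $n\ge k$.

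## 8 Conclusions and open questions

For a seller who posts prices, adversarial values in random order have the same worst-case regret as independent values, up to a constant factor. Regularity lowers the regret from $k^{2/3}$ to $\sqrt k$, and the guarantee degrades linearly in the ironing gap. A seller who insists on regret $A$ for regular demand must accept $k/\sqrt A$ in the worst case.

Three questions remain open.

1. Does the full trade-off hold for all steady values? Claim 6.1 uses random order to show that the first stage does not earn misleadingly much.
2. Can the fourth moment in (1) be replaced by the second, which would cover pairwise independence, without losing logarithmic factors?
3. Can Theorem 1.1 be achieved by a deterministic strategy?

## Appendix A: Revenue that is concave in the price

Suppose that $F$ has no atoms and that $R(p)=pS(p)$ is concave on $[0,1]$, as in the preliminaries of [3]. The ironing gap enters our upper bounds only through Claim 4.2. We show that this claim holds here with $\zeta=0$. Theorems 1.1 and 1.2(a) then hold for such $F$ with $\iota(F)$ replaced by $0$.

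The function $\nu(p)=\min\{p,R(p)/\rho\}$ is concave, which gives part (b).

For part (c), we may assume $\theta\le1/4$ and $L(I)>0$. Choose $y$ and $p$ as in the proof of Claim 4.2. Then $|p-z|/|y-z|\le2\theta e^{1/2}\le4\theta$. Concavity gives $\nu(p)\ge\nu(z)-4\theta\Delta$.

For part (a), let $p_r$ maximize $R$. If $S(p_r)\le\rho$, then $\omega\le R(p_r)/\rho=\nu(p_r)$. Otherwise $p=P(\rho)$ satisfies $p_r<p<1$ and $S(p)=\rho$. A supporting line of $R$ at $p$ has the form $x\mapsto\alpha-\beta x$ with $\beta\ge0$. For $q>0$ we get $qP(q)\le R(P(q))\le\alpha-\beta P(q)$, and hence
$$g(q)\le\frac{\alpha q}{q+\beta}.$$
The right side is concave and non-decreasing in $q$, and equals $\rho p$ at $q=\rho$. Therefore $\omega\le p=\nu(p)$. ∎
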